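\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bw}{\boldsymbol{\omega}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Sharp Convergence Rates and Optimal Bases for\\ Hilbert Space Approximations of Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the Hilbert space method of Solin and S\"arkk\"a, which approximates an isotropic covariance function using $m$ Dirichlet eigenfunctions of a domain in $\R^d$. Their convergence theorem and its later refinements are upper bounds for rectangular domains. We prove convergence on every bounded open set, with constants independent of its shape. For a class containing the Mat\'ern covariance functions, we then find the smallest error attainable with any domain and any $m$ of its eigenfunctions, including the exact asymptotic constant. For smoothness $\nu$ and inputs in a ball, this error is asymptotic to an explicit multiple of $(\log m/m)^{2\nu/d}$. It is attained by a Fourier--Bessel basis whose size grows only linearly with the radius of the domain. Every selection of the usual sine basis functions has an error larger by a factor of order at least $(\log m)^{2\nu(1-1/d)}$. We also find the exact optimal rate when the $m$ lowest eigenfunctions are used, for both Mat\'ern and squared exponential covariance functions.

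\medskip\noindent
\textbf{Keywords:} Gaussian process regression $\cdot$ Laplace operator $\cdot$ reduced-rank approximation $\cdot$ heat kernel $\cdot$ optimal rate
\end{abstract}

\section{Introduction}

Gaussian process (GP) regression estimates a function from $n$ noisy evaluations under the model
\[
 f\sim\mathcal{GP}(0,k(\x,\x')),\qquad y_i\mid f\sim\mathcal N(f(\x_i),\sigma_{\mathrm n}^2)
\]
\citep{RW}. Exact inference takes $O(n^3)$ operations. Replacing $k$ by a kernel of rank $m$ lowers the cost to $O(nm^2)$, so one wants to know how large $m$ must be for a given accuracy.

In the method of \citet{SS}, the basis consists of Dirichlet eigenfunctions of a domain $\Omega$ surrounding the inputs, and the weights are values of the spectral density $S$ of $k$. Their main result (Theorems~1 and~4) concerns rectangular domains. For $\Omega=(-L,L)^d$, $m=\hat m^d$ sine products, and inputs in a fixed smaller cube, it reads
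\begin{equation}\label{eq:source}
 |k(\x,\x')-\widetilde k_m(\x,\x')|\le \frac{E\,d}{L}
 +\frac1{\pi^d}\int_{\norm{\bw}\ge\pi\hat m/(2L)}S(\norm{\bw})\dd\bw
\end{equation}
with a constant $E$. They leave other domains, including the ball, as an open problem.

Several later works sharpen the analysis on boxes. \citet{Khr} proved that the boundary error for Mat\'ern covariance functions is exponentially small, and \citet{Riu} gave practical rules for choosing $L$ and $m$. The strongest form of \eqref{eq:source} that we know is due to \citet{ZL}. For the squared exponential and Mat\'ern families on a cube, they bound both parts of the error explicitly, with exponential decay in $L$. These results do not say whether another domain, or another choice of eigenfunctions, would do better.

In this work we answer that question. We first extend \eqref{eq:source} to all bounded open sets and improve both of its terms. We then give a basis on the ball whose size is proportional to $L$ instead of $L^d$. Our main result, Theorem~\ref{thm:optimal}, determines the least rank needed for accuracy $\eps$ up to a factor $1+o(1)$. Its lower bounds hold for all domains, with no assumption of convexity, connectedness, or boundary regularity.

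Section~\ref{sec:setting} defines the approximation and the new basis. Section~\ref{sec:conv} states the convergence results, Section~\ref{sec:rel} compares them with earlier work, and Section~\ref{sec:concl} discusses their scope. The theorems are proved in Appendix~\ref{app}.

\section{The Approximation and Its Error}\label{sec:setting}

This section fixes the covariance functions and the approximations under study. Throughout, $B_r$ is the open ball of radius $r$ about the origin, and $v_d$ is the volume of $B_1\subset\R^d$.

\subsection{Isotropic Covariance Functions and Gaussian Mixtures}

We consider covariance functions
\[
 k(\x,\x')=k(\norm{\x-\x'})=\frac1{(2\pi)^d}\int_{\R^d}S(\norm{\bw})\,e^{\mathrm i\bw\cdot(\x-\x')}\dd\bw ,
\]
where $S\ge0$ is continuous and $S(\norm{\cdot})$ is integrable. We extend $S$ to an even function on $\R$. The variance carried by frequencies above $\Lambda$ is
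\[
 T(\Lambda)=\int_\Lambda^\infty S(\omega)\dd N(\omega),\qquad
 N(\omega)=c_d\,\omega^d,\qquad c_d=\frac{v_d}{(2\pi)^d}.
\]
Thus the last term of \eqref{eq:source} is $2^d\,T(\pi\hat m/(2L))$. We also write
\[
 A_p(\Lambda)=\int_\Lambda^\infty(1+\omega)^{d-1}|S^{(p)}(\omega)|\dd\omega .
\]

Let $g_t(r)=(4\pi t)^{-d/2}e^{-r^2/(4t)}$. We call $k$ a \emph{Gaussian mixture} if
\begin{equation}\label{eq:mix}
 k(r)=\int g_t(r)\,\rho(\mathrm dt),\qquad\text{equivalently}\qquad
 S(\omega)=\int e^{-t\omega^2}\rho(\mathrm dt),
\end{equation}
for a finite nonzero positive measure $\rho$ on $(0,\infty)$. By \citet{Sch}, this covers every integrable isotropic covariance function that is positive definite in all dimensions. Examples are the squared exponential, Mat\'ern, powered exponential, and integrable rational quadratic families. For a Gaussian mixture, $k$, $S$, and $T$ decrease strictly to zero, and $A_1(0)<\infty$.

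\subsection{Eigenfunction Expansion on a General Domain}

The inputs lie in a compact set $X$. A \emph{domain} is any bounded open set $\Omega\supset X$, and we put $\delta=\operatorname{dist}(X,\partial\Omega)$. Let $\phi_j\in H^1_0(\Omega)$ be a real orthonormal basis of $L^2(\Omega)$ with
\[
 -\nabla^2\phi_j=\omega_j^2\,\phi_j,\qquad 0<\omega_1\le\omega_2\le\cdots,
\]
and extend each $\phi_j$ by zero. For an index set $\I$, the approximation and its error are
\begin{equation}\label{eq:approx}
 \widetilde k_\I(\x,\x')=\sum_{j\in\I}S(\omega_j)\,\phi_j(\x)\,\phi_j(\x'),\qquad
 \E(\Omega,\I)=\sup_{\x,\x'\in X}|k(\x,\x')-\widetilde k_\I(\x,\x')| .
\end{equation}
We write $\widetilde k_\infty$ for the full series and $\I_\Lambda=\{j:\omega_j\le\Lambda\}$.

\subsection{A Reduced Basis on the Ball}

For $d\ge2$ and $\Omega=B_L$, the eigenfunctions are the normalized versions of
\begin{equation}\label{eq:ballmodes}
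 r^{1-d/2}J_\mu(\omega r)\,Y(\x/r),\qquad r=\norm{\x},\quad \mu=l+d/2-1,
\end{equation}
where $Y$ runs through an orthonormal basis of spherical harmonics of degree $l$, and $J_\mu(\omega L)=0$. Suppose that $X\subset\overline B_a$. When $l$ is well above $a\omega$, such a function is very small on $X$. For $b>1$ and $q>0$ we therefore keep only
\begin{equation}\label{eq:reduced}
 \I_{\Lambda,b,q}=\{j:\ \omega_j\le\Lambda,\ \ l_j\le b\,a\,\omega_j+q\},
\end{equation}
where $l_j$ is the degree of $\phi_j$. Once $L$, $\Lambda$, $b$, and $q$ are fixed, the hyperparameters enter only through the weights $S(\omega_j)$, as in the original method.

\section{Convergence Analysis}\label{sec:conv}

We begin with upper bounds for general domains, specialize to Gaussian mixtures and to the ball, and finally optimize over the domain and the index set.

\subsection{General Dirichlet Case}

The following theorem is proved in Appendix~\ref{app:general}.

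\begin{theorem}\label{thm:general}
Let $p\ge1$ be an integer. Assume that $S\in C^{p-1}(\R)$, that $S^{(p-1)}$ is locally absolutely continuous, and that $A_1(0)$ and $A_p(0)$ are finite. There is a constant $C$, depending only on $d$ and $p$, such that for every domain with $\delta\ge1$, every $\Lambda>0$, and every $\I\supset\I_\Lambda$,
\[
 \E(\Omega,\I)\le\frac{C\,A_p(0)}{\delta^{p}}+T(\Lambda)+\frac{C\,A_1(\Lambda)}{\delta}.
\]
\end{theorem}

\begin{remark}
The case $p=1$ is a bound of the form \eqref{eq:source} for an arbitrary domain, with the factor $2^d$ in front of $T$ replaced by $1$. This factor is optimal, since the proof shows that $\E(\Omega,\I_\Lambda)\to T(\Lambda)$ as $\delta\to\infty$.
\end{remark}

\subsection{Gaussian Mixture Case}

For Gaussian mixtures the boundary error is governed by $k$ itself. The proof is in Appendix~\ref{app:mixture}.

\begin{theorem}\label{thm:mixture}
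Let $k$ be a Gaussian mixture.
\begin{enumerate}
\item[(a)] For every domain, every $\theta\in(0,1)$, and every $\I\supset\I_\Lambda$,
\[
 \E(\Omega,\I)\le \frac{C\,k(2\theta\delta)}{(1-\theta)^{(d-1)/2}}+T(\Lambda)+\frac{C\,A_1(\Lambda)}{\delta},
\]
where $C$ depends only on $d$.
\item[(b)] If $\Omega$ is convex, then $\E(\Omega,\I)\ge k(2\delta)$ for every $\I$.
\item[(c)] Let $\Omega=(-L,L)^d$, and let $\I$ index the $\hat m^d$ sine products of \eqref{eq:source}. Then
\[
 k(2\delta)\le\E(\Omega,\I)\le 2d\,\Big[k(2\delta)+T_1\Big(\frac{\pi\hat m}{2L}\Big)\Big],
\]
where $T_1$ is the function $T$ of the same $k(r)$ in dimension one.
\end{enumerate}
\end{theorem}

\begin{remark}
Let $\ell<\delta$ be the length-scale. For the squared exponential, the choice $\theta=1-\ell^2/\delta^2$ makes the first term in (a) of order $(\delta/\ell)^{d-1}k(2\delta)$. For the Mat\'ern class, $\theta=1-\ell/\delta$ makes it of order $(\delta/\ell)^{(d-1)/2}k(2\delta)$. By (b), the factor $k(2\delta)$ is unavoidable.
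\end{remark}

\subsection{Spherical Case}

On $B_L$, the set $\I_\Lambda$ has of order $(L\Lambda)^d$ elements. The next result, proved in Appendix~\ref{app:ball}, shows that most of them can be dropped when $L$ is large.

\begin{theorem}\label{thm:ball}
Let $k$ be a Gaussian mixture, $d\ge2$, $X\subset\overline B_a$, $b>1$, $q>0$, and $L>ba$. Then, with $C$ depending only on $d$,
\[
 \E(B_L,\I_{\Lambda,b,q})\le\E(B_L,\I_\Lambda)+k(0)\,b^{-2q},\qquad
 |\I_{\Lambda,b,q}|\le C\,(1+L\Lambda)\,(1+ba\Lambda+q)^{d-1}.
\]
\end{theorem}

\subsection{Optimal Scaling of the Error with $m$}

We compare three ranks, each defined as the least $|\I|$ for which $\E(\Omega,\I)\le\eps$ is possible:
\begin{itemize}
\item $m_{\rm low}(\eps)$ allows any domain and eigenbasis, with $\I=\{1,\dots,m\}$;
\item $m_{\rm any}(\eps)$ allows any domain, eigenbasis, and index set;
\item $m_{\rm box}(\eps)$ allows any rectangular box and any set of its sine products.
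\end{itemize}
For a Gaussian mixture and $0<\eps<k(0)$, define $R_\eps$ and $\Lambda_\eps$ by
\[
 k(2R_\eps)=\eps,\qquad T(\Lambda_\eps)=\eps .
\]
Both tend to infinity as $\eps\to0$. We use the following tail conditions:
\begin{itemize}
\item[(A)] $r^i\,k(br)/k(r)\to0$ as $r\to\infty$, for all $b>1$ and $i\ge0$;
\item[(B)] $\limsup_{\Lambda\to\infty}T(b\Lambda)/T(\Lambda)<1$ for all $b>1$;
\item[(C)] $\log T(\Lambda)=o(\Lambda)$ as $\Lambda\to\infty$.
\end{itemize}
All three hold for the Mat\'ern class and for $\exp(-(r/\ell)^\alpha)$ with $0<\alpha<2$, since there $-\log k$ and $T$ are asymptotic to multiples of powers. The squared exponential satisfies (A) and (B). Our main theorem is proved in Appendix~\ref{app:optimal}.

\begin{theorem}\label{thm:optimal}
Let $k$ be a Gaussian mixture, let $X$ have nonempty interior, and let $\eps\to0$.
\begin{enumerate}
\item[(a)] Under (A) and (B),
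\[
 m_{\rm low}(\eps)\sim\frac{(R_\eps\Lambda_\eps)^d}{2^d\,\Gamma(1+d/2)^2}.
\]
Balls attain this asymptotic value.
\item[(b)] Under (A), (B), and (C), if $d\ge2$ and $X=\overline B_a$, then
\[
 m_{\rm any}(\eps)\sim\frac{2\,a^{d-1}}{\pi\,d!}\;R_\eps\,\Lambda_\eps^d .
\]
The bases \eqref{eq:reduced} attain this asymptotic value.
\item[(c)] Under (B), $m_{\rm box}(\eps)\ge(1-o(1))\,c_d\,(R_\eps\Lambda_\eps)^d$.
\end{enumerate}
\end{theorem}

Comparison with an inscribed and a circumscribed ball shows that the order $R_\eps\Lambda_\eps^d$ in (b) is correct for every $X$ with nonempty interior.

To express the theorem as a convergence rate, let $\E_{\rm low}(m)$, $\E_{\rm any}(m)$, and $\E_{\rm box}(m)$ be the infima of the error over the three classes, subject to $|\I|\le m$.

\begin{corollary}\label{cor:rates}
Let $d\ge2$ and $X=\overline B_a$. For the Mat\'ern covariance function with variance $\sigma^2$, smoothness $\nu$, and length-scale $\ell$, put
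\[
 \kappa=\frac{\sqrt{2\nu}}{\ell},\qquad H=\frac{\sigma^2\,\Gamma(\nu+d/2)}{\Gamma(\nu+1)\,\Gamma(d/2)} .
\]
Then, as $m\to\infty$,
\[
 \E_{\rm any}(m)\sim H\left(\frac{2\nu\,(\kappa a)^{d-1}}{\pi\,d\;d!}\,\frac{\log m}{m}\right)^{2\nu/d},\qquad
 \E_{\rm low}(m)\sim H\left(\frac{\nu\log m}{2d\,\Gamma(1+d/2)^{2/d}\,m^{1/d}}\right)^{2\nu},
\]
and $\E_{\rm box}(m)\ge c\,(\log m)^{2\nu}m^{-2\nu/d}$ for some $c>0$. For the squared exponential covariance function,
\[
 -\log\E_{\rm low}(m)\sim2\,\Gamma(1+d/2)^{2/d}\,m^{1/d}.
\]
\end{corollary}

\begin{proof}
Put $t=\log(1/\eps)$. In the Mat\'ern case $-\log k(r)\sim\kappa r$ and
\[
 S(\omega)=\sigma^2(4\pi)^{d/2}\,\frac{\Gamma(\nu+d/2)}{\Gamma(\nu)}\,\frac{\kappa^{2\nu}}{(\kappa^2+\omega^2)^{\nu+d/2}},
\]
so $T(\Lambda)\sim H(\kappa/\Lambda)^{2\nu}$. Hence $R_\eps\sim t/(2\kappa)$ and $\Lambda_\eps\sim\kappa(H/\eps)^{1/(2\nu)}$. Substitute these in Theorem~\ref{thm:optimal} and solve for $\eps$, using $t\sim(2\nu/d)\log m$. For $k(r)=\sigma^2e^{-r^2/(2\ell^2)}$ we have $R_\eps\sim\ell\sqrt{t/2}$ and $\Lambda_\eps\sim\sqrt{2t}/\ell$, so $R_\eps\Lambda_\eps\sim t$.
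\end{proof}

The reduced basis also improves on every box for two families that part (b) does not cover. For the second family the gain is a power of $\eps$.

\begin{corollary}\label{cor:other}
Let $d\ge2$, let $X$ have nonempty interior, and put $t=\log(1/\eps)$. For the squared exponential, as $\eps\to0$,
\[
 m_{\rm any}(\eps)=O\big(t^d/(\log t)^{d-1}\big),\qquad m_{\rm box}(\eps)\ge c\,t^d .
\]
For the rational quadratic $k(r)=(1+r^2/\ell^2)^{-\alpha}$ with $\alpha>d/2$,
\[
 m_{\rm any}(\eps)=O\big(\eps^{-1/(2\alpha)}\,t^d\big),\qquad m_{\rm box}(\eps)\ge c\,\eps^{-d/(2\alpha)}\,t^d .
\]
\end{corollary}

\begin{proof}
For the rational quadratic, $S(\omega)$ is a multiple of $\omega^{\alpha-d/2}K_{\alpha-d/2}(\ell\omega)$, with $K$ the modified Bessel function. So (B) holds, $\Lambda_\eps\sim t/\ell$, and $A_1$ decays exponentially. Both lower bounds now follow from Theorem~\ref{thm:optimal}(c).

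For the upper bounds, combine Theorem~\ref{thm:ball} with Theorem~\ref{thm:mixture}(a) at $\theta=1/2$, and let $C$ be large. In the first case take $L=\Lambda=C\sqrt t$, $b=t^{1/4}$, and $q=4t/\log t$. In the second take $L=C\eps^{-1/(2\alpha)}$, $b=2$, and $\Lambda=q=Ct$.
\end{proof}

\begin{remark}
For fixed data in $X$ and $\sigma_{\rm n}>0$, the upper bounds pass to the posterior. Both Gram matrices are positive semidefinite, so their regularized inverses differ in norm by at most $n\E/\sigma_{\rm n}^4$. The posterior mean and covariance therefore have error $O(\E)$ uniformly on $X$.
\end{remark}

\section{Relationship to Earlier Work}\label{sec:rel}

Here we compare the theorems with other error bounds and identify the classical ideas on which the proofs draw.

\subsection{Error Bounds for Spectral Approximations}

The estimates of \citet{SS}, \citet{Khr}, and \citet{ZL} use the explicit eigenfunctions of a box, and \citet{BGR} give analogous bounds for periodic Fourier grids. Exponential decay of the boundary error for squared exponential and Mat\'ern covariance functions on a box is thus known. Theorem~\ref{thm:mixture}(c) covers all Gaussian mixtures on a cube, with a boundary term sharp to within the factor $2d$. Theorems~\ref{thm:general} and~\ref{thm:mixture}(a) apply to the irregular domains used by \citet{SK}.

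\citet{VD} proposed selecting eigenfunctions of a box by various scores, and evaluated the resulting predictions empirically. For the uniform covariance error, Theorem~\ref{thm:optimal}(c) limits what any such selection can achieve. We know of no earlier counterpart of Theorem~\ref{thm:optimal}(a) or (b).

Our lower bounds concern the weights $S(\omega_j)$ that define the method. Other weights can do better. For example, the smooth periodic continuation of \citet{BCM} gives Mat\'ern error $O(m^{-2\nu/d})$, but its weights are Fourier coefficients of a modified kernel and must be recomputed numerically when the hyperparameters change.

\subsection{Tools from Spectral Theory}

We quote the pointwise Weyl law in the form proved by \citet{FL}; see also \citet{Saf}. The band-limited smoothing in the proof of Theorem~\ref{thm:general} follows Levitan's Tauberian method, and the use of the mean value formula there goes back to Titchmarsh and Il'in. Theorem~\ref{thm:mixture}(a) rests on a version of Kac's principle of not feeling the boundary; closely related heat kernel bounds are due to \citet{vdB} and \citet{LS}.

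Truncating a wave field at degree $l\approx a\omega$ is standard in multipole methods \citep{Rok}. Lemma~\ref{lem:helm} is an estimate of the type studied by \citet{AH}, with a sharp constant. The density with equal integrals along all chords is familiar from Tarski's plank problem, and \eqref{eq:rellich} comes from Rellich's identity.

\section{Conclusion and Discussion}\label{sec:concl}

We have shown that the Hilbert space approximation converges on arbitrary domains, and we have identified its best possible rate for a class containing all Mat\'ern covariance functions. Accuracy $\eps$ requires a margin $R_\eps$ and a frequency cutoff $\Lambda_\eps$. The lowest eigenfunctions of any domain pay a factor $R_\eps^d$ for this margin, and so does every selection of sine products. The reduced basis on the ball pays only $R_\eps$, and under the hypotheses of Theorem~\ref{thm:optimal}(b) nothing does better to leading order.

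Theorem~\ref{thm:optimal} is asymptotic for fixed $d$ and fixed hyperparameters, so it does not rank the bases at moderate accuracy. For the two families in Corollary~\ref{cor:other} we have not proved matching lower bounds on $m_{\rm any}$. Other boundary conditions, and the variant of the method based on an input density, are not treated here.

\appendix

\section{Proofs of the Theorems}\label{app}

Constants $C$ and $c$ may change from line to line. They never depend on $\Omega$, $\I$, or $\eps$.

\subsection{Auxiliary Lemmas}

Let $N_\x(\omega)=\sum_{\omega_j\le\omega}\phi_j(\x)^2$. The first lemma is the case $\gamma=0$ of \citet[Theorem~2.1]{FL}.

\begin{lemma}\label{lem:weyl}
There is $C=C(d)$ such that for every bounded open $\Omega$, $\x\in\Omega$, and $\omega>0$,
\[
 N_\x(\omega)\le C\omega^d,\qquad
 |N_\x(\omega)-N(\omega)|\le\frac{C\,\omega^{d-1}}{\operatorname{dist}(\x,\partial\Omega)}.
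\]
\end{lemma}

\begin{lemma}\label{lem:trunc}
Let $S$ be locally absolutely continuous with $A_1(0)<\infty$. For $\x\in X$,
\[
 \Big|\sum_{\omega_j>\Lambda}S(\omega_j)\,\phi_j(\x)^2-T(\Lambda)\Big|\le\frac{C\,A_1(\Lambda)}{\delta}.
\]
Consequently $|\widetilde k_\infty-\widetilde k_\I|\le T(\Lambda)+CA_1(\Lambda)/\delta$ on $X\times X$ whenever $\I\supset\I_\Lambda$.
\end{lemma}

\begin{proof}
Since $S$ and $S'$ are integrable, $S$ tends to zero. Hence $\omega^{d-1}S(\omega)\le A_1(\omega)\to0$. Integrating by parts and using Lemma~\ref{lem:weyl},
\[
 \Big|\int_{(\Lambda,\infty)}S\dd(N_\x-N)\Big|
 \le\frac C\delta\Big(\Lambda^{d-1}S(\Lambda)+\int_\Lambda^\infty\omega^{d-1}|S'|\dd\omega\Big)\le\frac{2C\,A_1(\Lambda)}\delta .
\]
The second claim follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:bessel}
For $\mu\ge0$ let $G_\mu(x)=\int_0^xJ_\mu(s)^2s\dd s$.
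\begin{enumerate}
\item[(a)] On $(0,\mu]$ we have $J_\mu>0$ and $xJ_\mu'(x)\ge\sqrt{\mu^2-x^2}\,J_\mu(x)$. In particular, $G_\mu(x)/x^2$ is nondecreasing there.
\item[(b)] With an absolute constant $C$, for all $x>0$,
\[
 \big|\pi\,G_\mu(x)-\sqrt{(x^2-\mu^2)_+}\,\big|\le C\,(1+x^{2/3}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $J=J_\mu$ and $G=G_\mu$, and let a dot denote $x\,\mathrm d/\mathrm dx$. Bessel's equation is $\ddot J+(x^2-\mu^2)J=0$. Comparing derivatives and limits at zero gives
\[
 2G=\dot J^2+(x^2-\mu^2)J^2 .
\]
As $G>0$, we get $\dot J^2>(\mu^2-x^2)J^2\ge0$ on $(0,\mu]$. For $\mu>0$, both $J$ and $\dot J$ are positive near zero, so they stay positive on this interval. This proves (a).

For $x>\mu$ put $Q=\sqrt{x^2-\mu^2}$ and $\gamma=x^2/Q^3$. The function $\gamma$ decreases from $\infty$ to $0$, and equals $1$ at a point $x_1\le2\mu+2$. Let $P=2G/Q+\gamma J\dot J$. Differentiation gives $\dot P=\dot\gamma J\dot J$, and the formula for $G$ gives $|J\dot J|\le G/Q$.

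For $x\ge x_1$ it follows that $P\ge G/Q$, so $|\dot P|\le|\dot\gamma|P$. The large-argument asymptotics of $J_\mu$ show that $P\to2/\pi$ at infinity. Therefore $|\log(\pi P/2)|\le\gamma$. Since $|P-2G/Q|\le\gamma P$, we obtain
\[
 |\pi G-Q|\le C\gamma Q=C\gamma^{2/3}x^{2/3}\le Cx^{2/3}.
\]
For $\mu\le x\le x_1$, both $G$ and $Q$ are bounded by their values at $x_1$, which are at most $Cx_1^{2/3}\le C(1+x^{2/3})$. For $x<\mu$, part (a) gives $G(x)\le(x/\mu)^2G(\mu)\le C(1+x^{2/3})$.
\end{proof}

We also need standard facts about the Dirichlet heat kernel \citep[Ch.~2]{CZ}. Let $W$ be Brownian motion with generator $\nabla^2$, and let $\tau=\inf\{t\ge0:W_t\notin\Omega\}$. The transition density of $W$ killed at time $\tau$ is
\[
 g_t^\Omega(\x,\y)=\sum_je^{-t\omega_j^2}\phi_j(\x)\,\phi_j(\y).
\]
The difference $D_t(\x,\y)=g_t(\norm{\x-\y})-g_t^\Omega(\x,\y)$ equals $g_t(\norm{\x-\y})$ times the probability that the Brownian bridge from $\x$ to $\y$ of duration $t$ meets the complement of $\Omega$. For a Gaussian mixture, \eqref{eq:mix} and Fubini's theorem give
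\begin{equation}\label{eq:defect}
 k(\x,\y)-\widetilde k_\infty(\x,\y)=\int D_t(\x,\y)\,\rho(\mathrm dt)\ge0 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

Fix $\x,\x'\in X$. For a function $F$ of the frequency, define
\[
 \mathcal D[F]=\sum_jF(\omega_j)\,\phi_j(\x)\,\phi_j(\x')-\frac1{(2\pi)^d}\int F(\norm{\bw})\,e^{\mathrm i\bw\cdot(\x-\x')}\dd\bw .
\]
Then $|\mathcal D[F]|\le\int_0^\infty|F|\dd\bar N$, where $\bar N=N+(N_\x+N_{\x'})/2$. By Lemma~\ref{lem:trunc}, it suffices to show that $|\mathcal D[S]|\le CA_p(0)\delta^{-p}$.

\begin{lemma}\label{lem:exact}
If $F$ is an even Schwartz function on $\R$ whose Fourier transform is supported in $(-\delta,\delta)$, then $\mathcal D[F]=0$.
\end{lemma}

\begin{proof}
By the Paley--Wiener theorem, $F(\norm{\cdot})$ is the Fourier transform of a smooth radial function $f$ supported in $B_\delta$. The spherical mean of $\phi_j$ about $\x$ is a regular radial solution of the Helmholtz equation. It therefore equals $\phi_j(\x)$ times the spherical mean about the origin of a plane wave of frequency $\omega_j$. Hence
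\[
 \int f(\y-\x)\,\phi_j(\y)\dd\y=F(\omega_j)\,\phi_j(\x).
\]
So $f(\y-\x)=\sum_jF(\omega_j)\phi_j(\x)\phi_j(\y)$ in $L^2(\Omega)$. The series converges uniformly by the first bound of Lemma~\ref{lem:weyl}, and we may set $\y=\x'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
By Lemma~\ref{lem:weyl}, the measure $\mathrm d\bar N$ gives mass at most $C\delta^{-1}(1+|u|)^{d-1}$ to the interval $[u,u+1/\delta]$. Summing over adjacent intervals shows that, for any bounded rapidly decreasing function $\Psi$,
\begin{equation}\label{eq:cluster}
 \int_0^\infty\delta\,|\Psi(\delta(\omega-u))|\dd\bar N(\omega)\le C_\Psi\,(1+|u|)^{d-1},\qquad u\in\R .
\end{equation}

Fix an even Schwartz function $\psi$ whose Fourier transform is supported in $(-1,1)$ and equals $1$ near zero. Since $S$ is even, its convolution with $\delta\psi(\delta\,\cdot)$ is
\[
 S_\delta=\int_\R S(u)\,F_u\dd u,\qquad
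 F_u(\omega)=\tfrac\delta2\big[\psi(\delta(\omega-u))+\psi(\delta(\omega+u))\big].
\]
Lemma~\ref{lem:exact} applies to each $F_u$, and \eqref{eq:cluster} justifies Fubini's theorem. Thus $\mathcal D[S_\delta]=0$.

All moments of the Dirac mass minus $\psi$ vanish. Its $p$-fold primitive $\Psi$, taken from $-\infty$, is therefore bounded and rapidly decreasing in both directions. Taking Fourier transforms verifies that
\[
 S(\omega)-S_\delta(\omega)=\delta^{-p}\int_\R S^{(p)}(u)\,\delta\,\Psi(\delta(\omega-u))\dd u .
\]
Both sides are continuous, so this holds at every $\omega$. By \eqref{eq:cluster}, $|\mathcal D[S]|=|\mathcal D[S-S_\delta]|\le CA_p(0)\delta^{-p}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mixture}}\label{app:mixture}

\begin{lemma}\label{lem:kac}
For $\x,\y\in X$, $t>0$, and $\theta\in(0,1)$,
\[
 D_t(\x,\y)\le C\,(1-\theta)^{-(d-1)/2}\,g_t(2\theta\delta).
\]
If $\Omega$ is a box, then $D_t(\x,\y)\le2d\,g_t(2\delta)$.
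\end{lemma}

\begin{proof}
For $2s>\norm{\x-\y}$ consider the ellipsoid $E_s=\{\z:\norm{\z-\x}+\norm{\z-\y}<2s\}$. If an open half-space contains $E_s$, then the mirror image of $\y$ in its boundary is at distance at least $2s$ from $\x$. By the reflection principle, the bridge leaves this half-space with probability at most $g_t(2s)/g_t(\norm{\x-\y})$. So if $\Omega$ contains the intersection of $F$ such half-spaces, a union bound gives $D_t(\x,\y)\le F\,g_t(2s)$. When $2s\le\norm{\x-\y}$, the bound $D_t(\x,\y)\le g_t(2s)$ is immediate.

Every point of $E_\delta$ is at distance less than $\delta$ from $\x$ or $\y$, so $E_\delta\subset\Omega$. For a box, take $s=\delta$ and its $2d$ defining half-spaces.

In general take $s=\theta\delta$, and choose unit vectors $\mathbf e_1,\dots,\mathbf e_F$ such that every unit vector is within angle $\arccos\theta$ of one of them. This is possible with $F\le C(1-\theta)^{-(d-1)/2}$. The half-spaces $\{\z\cdot\mathbf e_i<\theta\}$ contain $B_\theta$, and their intersection lies in $B_1$. Now apply an affine map taking $B_1$ onto $E_\delta$. A comparison of semi-axes shows that the image of $B_\theta$ contains $E_{\theta\delta}$.
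\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixture}]
Part (a) follows from \eqref{eq:defect} and Lemmas~\ref{lem:kac} and~\ref{lem:trunc}.

For (b), choose $\x\in X$ at distance $\delta$ from $\partial\Omega$. Then $\Omega$ lies in a half-space whose boundary is at distance $\delta$ from $\x$, so $D_t(\x,\x)\ge g_t(2\delta)$. Use \eqref{eq:defect} and $\widetilde k_\I(\x,\x)\le\widetilde k_\infty(\x,\x)$.

In (c), Lemma~\ref{lem:kac} bounds $k-\widetilde k_\infty$ by $2d\,k(2\delta)$. Every omitted multi-index has a coordinate larger than $\hat m$. In that coordinate, bound the squared eigenfunctions by $1/L$. In each other coordinate, bound the diagonal heat kernel by $(4\pi t)^{-1/2}$. Comparing the remaining sum with an integral gives
\[
 \sum_{j\notin\I}e^{-t\omega_j^2}\phi_j(\x)^2\le 2d\,(4\pi t)^{-(d-1)/2}\,\frac1\pi\int_{\pi\hat m/(2L)}^\infty e^{-t\omega^2}\dd\omega .
\]
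The integral of the right side against $\rho$ is $2d\,T_1(\pi\hat m/(2L))$. The Cauchy--Schwarz inequality extends the bound off the diagonal.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ball}}\label{app:ball}

\begin{proof}
Let $j\in\I_\Lambda\setminus\I_{\Lambda,b,q}$ and $0<r\le a$. For $x\in[\omega_jr,\,b\,\omega_jr]$ we have $\sqrt{\mu^2-x^2}\ge\mu-x\ge q+d/2-1$. Integrating the inequality of Lemma~\ref{lem:bessel}(a) gives $J_\mu(b\,\omega_jr)\ge b^{q+d/2-1}J_\mu(\omega_jr)$. Hence $\phi_j(\x)^2\le b^{-2q}\phi_j(b\x)^2$ on $\overline B_a$. On the diagonal, the dropped terms thus sum to at most
\[
 b^{-2q}\,\widetilde k_\infty(b\x,b\x)\le b^{-2q}k(0),
\]
by \eqref{eq:defect}. The Cauchy--Schwarz inequality gives the error bound.

An interval of length $s$ contains at most $2+s/\pi$ positive zeros of $J_\mu$. Indeed, consecutive zeros are at least $\pi$ apart when $\mu\ge1/2$, and the $i$th zero of $J_0$ lies in $((i-\frac14)\pi,i\pi)$ \citep[Ch.~15]{Wat}. Put $U=ba\Lambda+q$. The frequencies kept for a degree $l\le U$ lie in an interval of length $\min\{\Lambda,(U-l)/(ba)\}$. Therefore
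\begin{equation}\label{eq:count}
 |\I_{\Lambda,b,q}|\le\sum_{0\le l\le U}n_l\Big(2+\frac L\pi\min\Big\{\Lambda,\frac{U-l}{ba}\Big\}\Big),
\end{equation}
where $n_l\sim2\,l^{d-2}/(d-2)!$ is the dimension of the space of spherical harmonics of degree $l$. This implies the stated count.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:optimal}}\label{app:optimal}

Write $R=R_\eps$ and $\Lambda=\Lambda_\eps$, and translate $X$ so that the origin is an interior point. All $o(1)$ terms refer to $\eps\to0$. For the lower bounds we are given, for each small $\eps$, a pair with $\E(\Omega,\I)\le\eps$. On the diagonal both parts of the error are nonnegative, so
\begin{equation}\label{eq:both}
 k(0)-\widetilde k_\infty(\x,\x)\le\eps,\qquad
 \sum_{j\notin\I}S(\omega_j)\,\phi_j(\x)^2\le\eps,\qquad \x\in X .
\end{equation}
The first lemma shows that the retained eigenfunctions must carry a certain total mass on $X$.

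\begin{lemma}\label{lem:mass}
Assume (B). Let $\eta$ be a fixed probability measure with compact support in the interior of $X$, and let $w_j=\int\phi_j^2\dd\eta$. Suppose that $M=M(\eps)$ satisfies
\[
 \sum_{j\in\I,\ \omega_j\le\omega}w_j\le M+o(1)\,N(\omega)\qquad\text{uniformly for }\omega\ge\Lambda/2 .
\]
Then $M\ge(1-o(1))\,N(\Lambda)$.
\end{lemma}

\begin{proof}
Otherwise there is $\theta\in(1/2,1)$ with $M\le\theta N(\theta\Lambda)$ along a sequence $\eps\to0$. The support of $\eta$ is at a distance from $\partial\Omega$ that is bounded below independently of $\Omega$. By Lemma~\ref{lem:weyl}, $\sum_{\omega_j\le\omega}w_j=(1+o(1))N(\omega)$ uniformly for $\omega\ge\Lambda/2$. So there is $\xi=o(1)$ such that, for small $\eps$ in the sequence and all $\omega\ge\theta\Lambda$,
\[
 \sum_{j\notin\I,\ \omega_j\le\omega}w_j\ge(1-\xi)N(\omega)-\theta N(\theta\Lambda)\ge(1-\xi)\big(N(\omega)-N(\theta\Lambda)\big).
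\]
Multiply by $-S'(\omega)\ge0$ and integrate over $\omega\ge\theta\Lambda$. With \eqref{eq:both} this gives
\[
 T(\Lambda)=\eps\ge\sum_{j\notin\I}S(\omega_j)\,w_j\ge(1-\xi)\,T(\theta\Lambda),
\]
which contradicts (B).
\end{proof}

A convex domain satisfying \eqref{eq:both} contains $B_R$. A general one need not, because it may have small holes. The next lemma shows that these holes are negligible. Let $u\in H_0^1(\Omega)$ solve $-\nabla^2u+u=1$, extend it by zero, and put $h=1-u$. Then $u(\y)=\int_0^\infty e^{-t}\,\mathbb P_\y(\tau>t)\dd t$, so
\[
 h(\y)=\mathbb E_\y e^{-\tau}\in[0,1],\qquad -\nabla^2u=h\ \text{ in }\Omega .
\]
We also use $h_s(\y)=\mathbb P_\y(\tau\le s)=\int_{\R^d} D_s(\y,\y')\dd\y'$, which satisfies $h_s\le e^sh$. The notation $O(R^{-\infty})$ means $O(R^{-i})$ for every $i$, uniformly in $\Omega$.

\begin{lemma}\label{lem:holes}
Assume (A) and \eqref{eq:both}. For each $\theta\in(0,1)$,
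\[
 \int_{B_{\theta R}}\big(h+|\nabla u|^2\big)\dd\y=O(R^{-\infty}).
\]
\end{lemma}

\begin{proof}
Fix $\theta<\theta_1<\theta_2<\theta_3<\theta_4<1$. Choose $t_0>0$ with $\rho([2t_0,\infty))>0$, and put $s=t_0(1-\theta_3^2/\theta_4^2)$. Then $\theta_3^2/(t-s)\le\theta_4^2/t$ for $t\ge t_0$. Let $Z$ be the integral of $D_s$ over $B_{\theta_3R}\times B_{\theta_3R}$.

\emph{Step 1: $Z$ is small.} Split the time $t$ into pieces of lengths $(t-s)/2$, $s$, and $(t-s)/2$. In the semigroup identity for $g_t^\Omega(\mathbf 0,\mathbf 0)$, bound the two outer factors by free heat kernels. For $t_0\le t\le R^2$ this gives
\begin{align*}
 D_t(\mathbf 0,\mathbf 0)&\ge\iint g_{(t-s)/2}(\norm{\y})\,D_s(\y,\y')\,g_{(t-s)/2}(\norm{\y'})\dd\y\dd\y'\\
 &\ge(2\pi t)^{-d}e^{-\theta_4^2R^2/t}\,Z\ \ge\ c\,R^{-d}\,g_t(2\theta_4R)\,Z .
\end{align*}
This range of $t$ carries almost all of $k(2\theta_4R)=\int g_t(2\theta_4R)\,\rho(\mathrm dt)$. Indeed, the range $t<t_0$ contributes at most $k(0)e^{-\theta_4^2R^2/t_0}$, whereas $k(2\theta_4R)\ge c\,e^{-\theta_4^2R^2/(2t_0)}$. The range $t>R^2$ contributes at most $e\,k(2R)$, which is $o(k(2\theta_4R))$ by (A). So \eqref{eq:defect} and \eqref{eq:both} give
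\[
 k(2R)=\eps\ge c\,R^{-d}\,k(2\theta_4R)\,Z,
\]
and (A) yields $Z=O(R^{-\infty})$.

\emph{Step 2: $h$ is small.} Since $D_s(\y,\y')\le g_s(\norm{\y-\y'})$,
\[
 \int_{B_{\theta_2R}}h_s\le Z+|B_R|\,\mathbb P_{\mathbf 0}\big(\norm{W_s}\ge(\theta_3-\theta_2)R\big)=O(R^{-\infty}).
\]
By the Markov property, $\mathbb P_\y(is\le\tau\le(i+1)s)\le\mathbb E_\y h_s(W_{is})$. Hence $h(\y)\le\sum_{i\ge0}e^{-is}\,\mathbb E_\y h_s(W_{is})$, and
\[
 \int_{B_{\theta_1R}}h\le\sum_{i\ge0}e^{-is}\Big[\int_{B_{\theta_2R}}h_s+|B_R|\,\mathbb P_{\mathbf 0}\big(\norm{W_{is}}\ge(\theta_2-\theta_1)R\big)\Big].
\]
This is $O(R^{-\infty})$, by Markov's inequality for the moments of $W_{is}$.

\emph{Step 3: $\nabla u$ is small.} Take $\chi\in C_c^\infty(B_{\theta_1R})$ with $0\le\chi\le1$, $\chi=1$ on $B_{\theta R}$, and $|\nabla^2\chi|\le C$. Testing $-\nabla^2u=h$ with $\chi u\in H^1_0(\Omega)$ gives
\[
 \int\chi\,|\nabla u|^2=\int\chi\,u\,h-\frac12\int(1-u^2)\,\nabla^2\chi\le C\int_{B_{\theta_1R}}h ,
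\]
because $0\le1-u^2\le2h$.
\end{proof}

The last lemma limits how much of a single wave can be concentrated near the inputs.

\begin{lemma}\label{lem:helm}
Let $d\ge2$ and $b>1$. Let $w\in C_c^\infty(B_a)$ be radial and nonnegative, and suppose that its integral along every straight line is at most $K$, where $K>0$. There are $\omega_*$ and $L_*$ such that, for $\omega\ge\omega_*$ and $L\ge L_*$, every solution $f\in L^2(B_L)$ of $(\nabla^2+\omega^2)f=0$ satisfies
\[
 \int w\,f^2\le\frac{b\,K}{2L}\int_{B_L}f^2 .
\]
\end{lemma}

\begin{proof}
Both sides are diagonal in the expansion in spherical harmonics. So we may assume that $f$ has the form \eqref{eq:ballmodes}, without a boundary condition. Put $\beta=\mu/\omega$. Integration by parts and Lemma~\ref{lem:bessel}(b) give, uniformly in $\mu$ and $L\ge1$,
\[
 \frac{\int wf^2}{\int_{B_L}f^2}
 =\frac{-\int_0^aw'(r)\,G_\mu(\omega r)\dd r}{G_\mu(\omega L)}
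 =\frac{\int_\beta^\infty w(r)\dd\sqrt{r^2-\beta^2}+O(\omega^{-1/3})}{\sqrt{(L^2-\beta^2)_+}+O(L\,\omega^{-1/3})}.
\]
The integral in the last numerator is half the integral of $w$ along a line at distance $\beta$ from the origin. It is at most $K/2$, and it vanishes for $\beta\ge a$.

For $\beta\le a$, the denominator divided by $L$ tends to $1$ as $\omega,L\to\infty$, which gives the claim. For $a<\beta\le L/2$, the ratio is $O(\omega^{-1/3}/L)$. For $\beta>L/2\ge a$, Lemma~\ref{lem:bessel}(a) bounds it by
\[
 \norm{w}_\infty\,\frac{G_\mu(\omega a)}{G_\mu(\omega L/2)}\le\frac{4a^2\,\norm{w}_\infty}{L^2}.
\]
The last two bounds are below $bK/(2L)$ when $\omega$ and $L$ are large.
\end{proof}

We now combine the lemmas. The constants in the theorem come from the identities $v_dc_d=2^{-d}\,\Gamma(1+d/2)^{-2}$ and $v_{d-1}c_d=1/(\pi\,d!)$.

\begin{proof}[Proof of the upper bounds in (a) and (b)]
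Fix $b>1$, and take $\Omega=B_L$ with $L=b^3R$ and the index set $\I_{b\Lambda}$. For small $\eps$ we have $\delta\ge b^2R$. Apply Theorem~\ref{thm:mixture}(a) with $\theta=1/b$. Its first term is at most $Ck(2bR)=o(\eps)$ by (A), and its second is at most $(1-c)\eps$ by (B).

For the third term, note that $(1+\omega)^{d-1}\le C\Lambda^{-1}(N(\omega)-N(\Lambda))$ for $\omega\ge b\Lambda$. Integrating against $-S'$ gives $A_1(b\Lambda)\le CT(\Lambda)/\Lambda=o(\eps)$. Thus the error is at most $(1-c+o(1))\eps$. Weyl's law for the unit ball and scaling give $|\I_{b\Lambda}|\sim v_dc_d\,(b^4R\Lambda)^d$. Letting $b\downarrow1$ proves the upper bound in (a).

For (b), use $\I_{b\Lambda,b,q}$ with $q=\log(1/\eps)/\log b$. By Theorem~\ref{thm:ball}, the error grows by at most $k(0)\eps^2$, so it stays below $\eps$. By (C) we have $q=o(\Lambda)$, so $U\sim b^2a\Lambda$ in \eqref{eq:count}. Since $\sum_{l\le U}n_l\,(U-l)\sim2U^d/d!$ and $\sum_{l\le U}n_l=O(U^{d-1})$,
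\[
 |\I_{b\Lambda,b,q}|\le(1+o(1))\,b^{2d+2}\,\frac{2a^{d-1}}{\pi\,d!}\,R\Lambda^d .
\]
Again let $b\downarrow1$.
\end{proof}

\begin{proof}[Proof of the lower bound in (a)]
Let $\I=\{1,\dots,m\}$. Apply Lemma~\ref{lem:mass} with $\eta$ the point mass at the origin and $M=N_{\mathbf 0}(\omega_m)$. Together with Lemma~\ref{lem:weyl}, it gives $\omega_m\ge(1-o(1))\Lambda$. Fix $\theta\in(0,1)$ and put $B=B_{\theta R}$. For small $\eps$,
\begin{equation}\label{eq:mlow}
 m\ge\#\{j:\omega_j\le\theta\Lambda\}\ge\int_BN_\y(\theta\Lambda)\dd\y .
\end{equation}
For $t\le1$, the semigroup property gives
\[
 0\le D_t(\y,\y)=\int\big[g_{t/2}(\norm{\y-\z})^2-g^\Omega_{t/2}(\y,\z)^2\big]\dd\z\le2\,g_{t/2}(0)\,h_{t/2}(\y)\le C\,g_t(0)\,h(\y).
\]
By Lemma~\ref{lem:holes}, $\int_Bg_t^\Omega(\y,\y)\dd\y=(1+o(1))\,|B|\,g_t(0)$ uniformly for $t\le1$.

Consider the nondecreasing functions
\[
 F_\eps(x)=\frac1{|B|\,\Lambda^d}\int_BN_\y(\Lambda\sqrt x)\dd\y .
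\]
Taking $t=s/\Lambda^2$ shows that $\int e^{-sx}\dd F_\eps(x)\to(4\pi s)^{-d/2}$ for every $s>0$. The limit is the Laplace--Stieltjes transform of $N(\sqrt x)$. By the extended continuity theorem \citep[Sec.~XIII.1]{Fel}, convergence of the transforms implies $F_\eps(x)\to N(\sqrt x)$ for every $x>0$. So \eqref{eq:mlow} gives $m\ge(1-o(1))\,v_dc_d\,(\theta^2R\Lambda)^d$. Let $\theta\uparrow1$.
\end{proof}

\begin{proof}[Proof of the lower bound in (b)]
Fix $b>1$ and $\theta\in(0,1)$, and put $L=\theta R$. Norms of functions and inner products below are those of $L^2(B_L)$.

\emph{Step 1: the weight.} The function $(a^2-\norm{\x}^2)^{-1/2}$ has integral $\pi$ along every chord of $B_a$, so its integral over $B_a$ is $\pi v_{d-1}a^{d-1}$. Cutting it off smoothly near $\partial B_a$ and normalizing, we obtain a radial probability density $w\in C_c^\infty(B_a)$ whose line integrals are at most
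\[
 K=\frac{b}{v_{d-1}\,a^{d-1}} .
\]
Put $w_j=\int w\,\phi_j^2$.

\emph{Step 2: removing the holes.} Let $\mathcal H_j=\nabla^2+\omega_j^2$. Decompose $u\phi_j=f_j+\zeta_j$ orthogonally in $L^2(B_L)$, with $\zeta_j$ in the closure of $\mathcal H_jC_c^\infty(B_L)$. Then $\mathcal H_jf_j=0$ in all of $B_L$, and $\norm{f_j}\le1$.

To bound $\zeta_j$, take a real $\psi\in C_c^\infty(B_L)$. Test the equation for $\phi_j$ with $u\psi$, and the equation for $u$ with $\phi_j\psi$. Both test functions belong to $H_0^1(\Omega)$, so
\[
 \omega_j^2\int\phi_ju\psi=\int\nabla\phi_j\cdot(\psi\nabla u+u\nabla\psi),\qquad
 \int h\,\phi_j\psi=\int\nabla u\cdot(\psi\nabla\phi_j+\phi_j\nabla\psi).
\]
Also $\int u\phi_j\nabla^2\psi=-\int(u\nabla\phi_j+\phi_j\nabla u)\cdot\nabla\psi$. Combining the three identities,
\begin{equation}\label{eq:comm}
 \langle u\phi_j,\mathcal H_j\psi\rangle=\int\phi_j\,\big(h\psi-2\nabla u\cdot\nabla\psi\big).
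\end{equation}
Next put $\mathcal A\psi=\x\cdot\nabla\psi+\frac d2\psi$. Integration by parts gives
\[
 \langle\psi,\mathcal A\psi\rangle=0,\qquad
 \langle\mathcal H_j\psi,\mathcal A\psi\rangle=-\norm{\nabla\psi}^2,\qquad
 \norm{\mathcal A\psi}^2+\tfrac{d^2}4\norm{\psi}^2=\norm{\x\cdot\nabla\psi}^2\le L^2\norm{\nabla\psi}^2 .
\]
Since $d\ge2$, it follows that
\begin{equation}\label{eq:rellich}
 \norm{\psi}\le L\,\norm{\nabla\psi},\qquad\norm{\nabla\psi}\le L\,\norm{\mathcal H_j\psi}.
\end{equation}
The norm of $\zeta_j$ is the supremum of \eqref{eq:comm} over $\norm{\mathcal H_j\psi}\le1$. Hence
\[
 \norm{\zeta_j}\le L^2\,\norm{h\phi_j}+2L\,\norm{\phi_j\nabla u}.
\]
Now $\phi_j-f_j=\zeta_j+h\phi_j$. By the first bound of Lemma~\ref{lem:weyl} and by Lemma~\ref{lem:holes}, uniformly in $\omega$,
\begin{equation}\label{eq:close}
 \sum_{\omega_j\le\omega}\norm{\phi_j-f_j}^2\le CL^4\,\omega^d\int_{B_L}\big(h^2+|\nabla u|^2\big)=o(1)\,N(\omega).
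\end{equation}

\emph{Step 3: counting.} For $\omega_j\ge\omega_*$ and small $\eps$, Lemma~\ref{lem:helm} gives
\[
 w_j\le b\int w\,f_j^2+\frac b{b-1}\int w\,(\phi_j-f_j)^2\le\frac{b^2K}{2L}+C\,\norm{\phi_j-f_j}^2 .
\]
The indices with $\omega_j<\omega_*$ contribute at most $C\omega_*^d=o(N(\Lambda))$ to the sum of the $w_j$. By \eqref{eq:close}, Lemma~\ref{lem:mass} therefore applies with $M=|\I|\,b^2K/(2L)$. We conclude that
\[
 |\I|\ge(1-o(1))\,\frac{2L}{b^2K}\,N(\Lambda)=(1-o(1))\,\frac\theta{b^3}\,\frac{2a^{d-1}}{\pi\,d!}\,R\Lambda^d .
\]
Let $b\downarrow1$ and $\theta\uparrow1$.
\end{proof}

\begin{proof}[Proof of (c)]
By Theorem~\ref{thm:mixture}(b), a box with error at most $\eps$ has $\delta\ge R$, so each half side length $L_i$ is at least $R$. Its sine products satisfy $\phi_j^2\le\prod_iL_i^{-1}\le R^{-d}$. Apply Lemma~\ref{lem:mass} with the point mass at the origin and $M=|\I|\,R^{-d}$.
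\end{proof}

\end{document}
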